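# Order barriers for monotonicity-preserving Runge-Kutta methods with downwind stages

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns Runge-Kutta methods that are monotonicity-preserving, or strong stability preserving (SSP), when each stage evaluates either the given right-hand side or a downwind counterpart of it. Ferracina & Spijker (2005) expressed the stepsize coefficient of such methods, implicit ones included, in terms of the Runge-Kutta matrix. Without downwind stages, a positive coefficient restricts the classical order to six (Kraaijevanger 1991). With an unlimited number of them, every order is possible.

We ask how much order a given number of stages can provide. With $m$ downwind stages and any number of other stages, the highest order is exactly $6m+6$. With $s$ stages in all, the highest order is $\lfloor 4(s+1)/3\rfloor$ if $s\equiv1 \pmod 3$ or if $s$ is sufficiently large; for the remaining $s$ it is this number or one less. The methods constructed are implicit, and their stepsize coefficients are shown to be positive but are not estimated. For diagonally implicit and explicit methods we prove the upper bounds $2m+6$ and $2m+4$, respectively.

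**Key words:** Runge-Kutta method, monotonicity, strong stability preserving (SSP), downwinding, order barrier, Gaussian quadrature.

## 1 Introduction.

### 1.1 Runge-Kutta processes with upwind and downwind stages.

Consider a differential equation $U'(t)=F(U(t))$ in a real vector space with a convex function $\|\cdot\|$. When the equation is a semi-discrete conservation law, one often has a second, downwind-biased discretization $\tilde F$ of the same operator, and a number $\tau_0>0$, such that

$$\|v+\tau_0F(v)\|\le\|v\|,\qquad \|v-\tau_0\tilde F(v)\|\le\|v\|\qquad\text{for all } v. \tag{1.1}$$

Shu & Osher (1988) proposed using $\tilde F$ wherever a Runge-Kutta method has a negative coefficient. We work with the formulation of this idea in Ferracina & Spijker (2005).

An $s$-stage method is an $(s+1)\times s$ matrix $K=(\kappa_{ij})$, with upper square block $A=(a_{ij})$ and last row $b^T$. Numbers $\sigma_j=\pm1$ are *sign indicators* for $K$ if $\sigma_j\kappa_{ij}\ge0$ for all $i,j$. If $\sigma_j=1$, we call stage $j$ *upwind* and put $f_j=F$. If $\sigma_j=-1$, we call it *downwind* and put $f_j=\tilde F$. One step of the method reads

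$$y_i=u_{\rm old}+\Delta t\sum_{j=1}^s\kappa_{ij}f_j(y_j)\quad(1\le i\le s+1),\qquad u_{\rm new}=y_{s+1}. \tag{1.2}$$

A scheme that evaluates both $F$ and $\tilde F$ at one vector fits this form if that vector is listed twice. Thus $s$ counts all function evaluations in (1.2), and the number $m$ of downwind stages counts those of $\tilde F$.

Let $|K|=(|\kappa_{ij}|)$. Kraaijevanger's coefficient $R(|K|)$ is the supremum of the $\gamma\ge0$ for which

$$\gamma|K|(I+\gamma|A|)^{-1}\ \text{ exists, has nonnegative entries, and has row sums at most } 1. \tag{1.3}$$

Ferracina & Spijker (2005, Corollary 2.2, Theorems 2.5 and 2.6) show that every finite $\gamma\in[0,R(|K|)]$ satisfies (1.3), and that (1.1), (1.2) then imply $\|u_{\rm new}\|\le\|u_{\rm old}\|$ for $0<\Delta t\le\gamma\tau_0$. They also show that no Shu-Osher representation with these sign indicators gives a larger coefficient. We therefore call $K$ *monotonicity-preserving* if it has sign indicators and $R(|K|)>0$.

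By the *order* of $K$ we mean its classical order for general systems, with $\tilde F=F$.

### 1.2 Earlier results on the attainable order.

For $m=0$, Kraaijevanger (1991) proved that a monotonicity-preserving method has order at most six, and at most four if it is explicit. Ketcheson, Macdonald & Gottlieb (2009) found methods of order six by numerical search. The optimal coefficients for $m=0$ at orders two and three were recently established by Weng, Yu & Zhu (2026) and by Gottlieb et al. (2026).

Downwinding removes Kraaijevanger's barriers. Ruuth & Spiteri (2004) computed explicit methods of order five, and Ketcheson (2011) found implicit second-order methods with arbitrarily large coefficient. The result closest to ours is due to Higueras, Ketcheson & Kocsis (2018, Theorem 3): every Runge-Kutta method can be given a positive coefficient if both $F$ and $\tilde F$ may be evaluated at each stage. Applied to the Gauss methods, this yields order $2m$ with at most $m$ downwind stages and at most $2m$ stages in all.

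We have found no result that bounds the order in terms of $m\ge1$, or that determines the highest order for general $s$. The latter question is tied to the closing paragraph of Ferracina & Spijker (2005), which suggests maximizing $R(|K|)$ over all $s$-stage methods of order $p$ that have sign indicators. We ask for which $s$ and $p$ that optimum is positive at all.

### 1.3 Main results and outline of the paper.

**Theorem 1.1.** *Let $m\ge0$.*

(a) *A monotonicity-preserving method with $m$ downwind stages has order at most $6m+6$. The order is at most $2m+6$ if $A$ is lower triangular, and at most $2m+4$ if the method is explicit.*

(b) *There is an implicit monotonicity-preserving method of order $6m+6$ with exactly $m$ downwind stages.*

**Theorem 1.2.** *Let $p^*(s)$ be the highest order of a monotonicity-preserving method, explicit or implicit, with $s$ stages.*

(a) *For every $s\ge1$, we have $\lfloor 4(s+1)/3\rfloor-1\le p^*(s)\le\lfloor 4(s+1)/3\rfloor$.*

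(b) *The upper bound is attained for every $s\equiv1\pmod 3$, and for all sufficiently large $s$.*

For instance, a single downwind stage raises the barrier from six to twelve. Four stages in all suffice for order six, and seven for order ten.

Section 2 proves the upper bounds. Section 3 proves Theorem 1.1(b), and Section 4 constructs the methods of Theorem 1.2. Section 5 lists some open questions.

## 2 Upper bounds for the order.

### 2.1 Sign patterns and order conditions.

We start with a form of Kraaijevanger's criterion for a positive coefficient.

**Lemma 2.1.** *A matrix $K$ with sign indicators is monotonicity-preserving if and only if $\kappa_{il}\kappa_{lj}\ne0$ always implies $\kappa_{ij}\ne0$.*

*Proof.* We have $R(|K|)>0$ exactly when (1.3) holds for all small $\gamma>0$. For such $\gamma$, only the nonnegativity of $|K|-\gamma|K||A|+\gamma^2|K||A|^2-\cdots$ is in question. It fails if $|K||A|$ is positive at a zero entry of $|K|$. Otherwise every term vanishes at the zero entries of $|K|$, and the first term dominates at the others. ∎

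In particular, a stage with $b_j=0$ is not used by any stage with $b_i\neq0$, and can be deleted. In proving upper bounds we may therefore assume

$$\sigma_jb_j>0\qquad(1\le j\le s). \tag{2.1}$$

Let $\mathbf 1$ be the vector of ones, $c=A\mathbf 1$ and $C=\operatorname{diag}(c)$. Products of vectors are taken componentwise. Write $P_k$ for the real polynomials of degree at most $k$, with $P_{-1}=\{0\}$, and put

$$Jf(x)=\int_0^xf(y)\,dy,\qquad \delta(f)=Af(c)-(Jf)(c).$$

Let $G_0\subset G_1\subset\cdots$ be the smallest linear spaces of pairs $(u,f)$, with $u\in\mathbb R^s$ and $f$ a polynomial, such that

- $(\mathbf 1,1)\in G_0$;
- $(u,f)\in G_k$ and $(w,g)\in G_l$ imply $(uw,fg)\in G_{k+l}$;
- $(u,f)\in G_k$ implies $(Au,Jf)\in G_{k+1}$.

These rules are the usual recursion over rooted trees. Butcher's order conditions thus say that $K$ has order at least $p$ if and only if

$$b^Tu=\int_0^1f\qquad\text{for all }(u,f)\in G_{p-1}; \tag{2.2}$$

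see Hairer, Nørsett & Wanner (1993, Section II.2). We define the *defect spaces*

$$E_k=\{u:(u,0)\in G_k\}.$$

For $f\in P_k$ we have $(f(c),f)\in G_k$ and $\delta(f)\in E_{k+1}$. Both $A$ and $C$ map $E_k$ into $E_{k+1}$.

### 2.2 The dimension of the defect space.

Kraaijevanger's proof uses the classical fact that positive weights force the defects to vanish up to about half the order; cf. Hairer (1980). With negative weights the defects need not vanish, and we count their dimension instead. Dimension counts for related spaces appear in the theory of weak stage order; see Biswas, Ketcheson, Seibold & Shirokoff (2024).

**Lemma 2.2.** *Let $K$ have sign indicators satisfying (2.1), $m$ downwind stages and order $p\ge1$. Put $n=\lfloor (p-1)/2\rfloor$ and $r=\dim E_n$. Then*

(a) *$r\le m$ and $n+1+r\le s-m$;*

(b) *$r\ge n-2m-2$;*

(c) *$r\ge n-2$ if $A$ is lower triangular, and $r\ge n-1$ if the method is explicit.*

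*Proof.* 1. By (2.2),

$$\sum_jb_ju_j^2=\int_0^1f^2\qquad\text{for }(u,f)\in G_n. \tag{2.3}$$

The quadratic form on the left is positive definite on the span of the upwind coordinates and negative definite on the span of the downwind ones. It vanishes on $E_n$, so $r\le m$. By (2.3), the sum $\{g(c):g\in P_n\}+E_n$ is direct and has dimension $n+1+r$, and the form is nonnegative on it. This proves (a).

2. For (b) we may assume $k:=n-2m-3\ge0$. Let $\omega(x)=\prod_{\sigma_j=-1}(x-c_j)$. Since $p\ge2m+2$,

$$\sum_jb_jc_j\,\omega(c_j)^2=\int_0^1x\,\omega^2>0 .$$

Terms with $\omega(c_j)\ne0$ have $b_j>0$. Hence some stage $i$ has $c_i>0$ and $\omega(c_i)\neq0$. Choose one with $c_i$ minimal, and put

$$f_0(x)=x(x-c_i)\,\omega(x)^2. \tag{2.4}$$

This polynomial is nonnegative at all abscissae $c_j$ and zero at the downwind ones. So $(Af_0(c))_i\ge0$, whereas $Jf_0(c_i)<0$. Therefore $v=\delta(f_0)\in E_{2m+3}$ has $v_i>0$.

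The map $g\mapsto g(c)v$ takes $P_k$ into $E_n$. Suppose the set $\{c_j:v_j\ne0\}$ had at most $k+1$ elements. By interpolation, $E_n$ would then contain a nonzero vector supported on the stages with abscissa $c_i$. These stages are all upwind, which contradicts (2.3). The set therefore has more than $k+1$ elements. So the map is injective and $r\ge k+1$.

3. For (c), let $k_0=1$ in the explicit case and $k_0=2$ in the lower triangular case. It suffices to show that $E_k\ne E_{k+1}$ for $k_0\le k<n$.

Suppose $E_k=E_{k+1}=:E$. Then $E$ is invariant under $A$ and $C$, and contains $\delta(x^j)$ for $1\le j\le k_0$. By (2.3), $c\notin E$. Let $V_i$ be spanned by $E$ and the coordinate vectors with indices greater than $i$. These spaces are invariant under $A$ and $C$, with $V_0=\mathbb R^s$ and $V_s=E$.

Choose $i$ with $c\in V_{i-1}\setminus V_i$. On the one-dimensional quotient $V_{i-1}/V_i$, the matrices $A$ and $C$ act as $a_{ii}$ and $c_i$. There is a polynomial $g$ with $g(0)=0$ and $g(C)c=c$. Hence $g(c_i)=1$, and so $c_i\neq0$. Now

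$$\delta(x^j)=\Big(A-\frac{C}{j+1}\Big)C^{j-1}c\in V_i$$

gives $a_{ii}=c_i/(j+1)$ for $1\le j\le k_0$. This is impossible both when $k_0=2$ and when $a_{ii}=0$. ∎

### 2.3 Proof of the upper bounds in Theorems 1.1, 1.2.

Since $p\le2n+2$ and $r\le m$, parts (b) and (c) of Lemma 2.2 give Theorem 1.1(a).

Parts (a) and (b) also give

$$2s\ge2(n+1+r)+2m\ge3n+r .$$

This implies $3p\le4s+4$, unless $p=2n+2$ and $2s=3n$. In that case $r=0$, $n=2m+2$, and there are exactly $n+1$ upwind stages. We show that this cannot occur.

Let $\alpha$ be the minimum of $0$ and the downwind abscissae. For an upwind stage $l$, put $g(x)=(x-\alpha)\prod_j(x-c_j)^2$, where $j$ runs over the other $n$ upwind stages. Then $g\in P_{p-1}$, so

$$b_l\,g(c_l)=\int_0^1g+\sum_{\sigma_j=-1}|b_j|\,g(c_j)>0 .$$

Thus every upwind abscissa exceeds $\alpha$.

Choose $i$ and $f_0$ as in (2.4). Then $f=f_0/(x-\alpha)$ belongs to $P_{2m+1}$. It vanishes at the downwind abscissae, is nonnegative at the upwind ones, and has $Jf(c_i)<0$. Hence $0\ne\delta(f)\in E_n$, contradicting $r=0$. We conclude that $p\le\lfloor4(s+1)/3\rfloor$. ∎

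## 3 Methods of order $6m+6$ with $m$ downwind stages.

Throughout this section $p=6m+6$. Lemma 2.2 leaves room for only $m$ independent defects in $E_{3m+2}$. We shall make all $\delta(f)$, $f\in P_{p-1}$, multiples of one vector $v$, and make $A$ annihilate $v,cv,\dots,c^{m-1}v$. The method consists of an implicit core, which contains the downwind stages, followed by explicit upwind stages. We build it on a long interval $[0,T^*]$ and rescale at the end.

### 3.1 Cones and weighted polynomials.

Let $\Lambda$ be a family of linear functionals on a finite-dimensional space. We call a functional $\lambda$ *interior for $\Lambda$* if it lies in the interior of the convex cone generated by $\Lambda$. We use three standard facts.

- **(I1)** $\lambda$ is interior if and only if $\lambda(\varphi)>0$ for every $\varphi\ne0$ on which all members of $\Lambda$ are nonnegative.
- **(I2)** A compact set of interior functionals is interior for a single finite subfamily.
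- **(I3)** For finite $\Lambda$, $\lambda$ is interior if and only if $\Lambda$ spans the dual space and $\lambda$ is a combination of all its members with strictly positive coefficients.

Take variables $x$ and $v$, of weights $1$ and $2m+3$. Call the monomials $x^k$ ($k\ge0$) and $vx^k$ ($0\le k<m$) *reserved*. For each non-reserved monomial $\mu$ of weight at most $p-2$, introduce a new variable whose weight is one more than that of $\mu$. This rule applies recursively, so that $\mu$ may contain new variables.

We obtain finitely many variables $z_1,\dots,z_N$, listed by nondecreasing weight, with associated monomials $\mu_1,\dots,\mu_N$. The monomial $\mu_\alpha$ involves only $x,v,z_1,\dots,z_{\alpha-1}$. The lightest non-reserved monomial is $vx^m$, so

$$\text{every }z_\alpha\text{ has weight at least }3m+4. \tag{3.1}$$

Let $Y_t$ be the space of polynomials in $x,v,z_1,\dots,z_t$ of weight at most $p-1$. The reserved monomials in $Y_0$ span

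$$X=\{f(x)+v\,g(x):f\in P_{p-1},\ g\in P_{m-1}\}.$$

### 3.2 The implicit core.

1. Let $D=\{2,4,\dots,2m\}$. Let $\Lambda$ consist of the evaluations at the points of $\{0\}\cup[1,\infty)$ and the negatives of the evaluations at the points of $D$.

Suppose all members of $\Lambda$ are nonnegative on a nonzero $f\in P_{2m+1}$. Then $f$ has a multiple zero at each point of $D$. So $f=\ell\prod_{d\in D}(x-d)^2$, where $\ell\in P_1$ is nonnegative on $[0,\infty)$. Hence $\int_0^1f>0$, and by (I1) the functional $\int_0^1$ is interior on $P_{2m+1}$.

By (I2) and (I3), it is a strictly positive combination of finitely many members of $\Lambda$. We may take enough of them to span the dual of $P_{p-1}$. On $P_{p-1}$, the same combination is then an interior functional of the form $\int_0^1+\rho$, where

$$\rho(f)=0\qquad(f\in P_{2m+1}). \tag{3.2}$$

Define functionals on $X$ by

$$\lambda_{T,w}(f+vg)=\int_0^Tf+w\,\rho(f).$$

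There is an $\eta\in(0,1)$ such that the restriction of $\lambda_{T,w}$ to $P_{p-1}$ is interior for $\Lambda$ whenever $T\ge1$ and $|w-1|\le\eta$. For $T=1$ this holds by openness, and for $T>1$ it then follows from (I1).

2. Let $\xi=\xi_1<\dots<\xi_p$ be the nodes of the $p$-point Gauss rule on $[0,1]$. Express $\lambda_{T,w}$ on $P_{p-1}$ through the evaluations at $T\xi_1,\dots,T\xi_p$. As $T\to\infty$, the coefficients equal $T$ times the Gauss weights plus $O(1)$, uniformly for $|w|\le2$. Choose $T_0\ge\max(2m+1,1/\xi)$ such that they are positive for all $T\ge T_0$.

Now apply (I2) to the range $1\le T\le T_0$, $|w-1|\le\eta$. It follows that we can fix $T^*\ge T_0\xi^{-N-1}$ so large that, for all $(T,w)$ in the rectangles

$$Q=[1,T^*]\times[1-\eta,1+\eta],\qquad Q'=[T_0,T^*]\times[-2,2],$$

the restriction of $\lambda_{T,w}$ to $P_{p-1}$ is interior for the members of $\Lambda$ located in $[0,T^*]$.

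3. Suppose $\varphi=f+vg\in X$ is nonnegative on $\{(0,0)\}\cup Q$ and nonpositive on $D\times\{1\}$. The latter points lie in the interior of $Q$, so $\partial\varphi/\partial v=g$ vanishes on $D$. Since $g\in P_{m-1}$, we get $g=0$.

By Step 2 and (I1), every $\lambda_{T,w}$ with $(T,w)\in Q\cup Q'$ is therefore interior on $X$, for the evaluations on $\{(0,0)\}\cup Q$ and the negative evaluations on $D\times\{1\}$. By (I2), this remains true if only a finite subset $S\subset Q$ is used for the evaluations. We include $(1,1),(3,1),\dots,(2m+1,1)$ in $S$.

The *core* has one upwind stage for each point of $\{(0,0)\}\cup S$, and one downwind stage for each point of $D\times\{1\}$. Denote the point of stage $i$ by $(c_i,v_i)$. The stage at $(0,0)$ gets a zero row. By (I3), every other row can be chosen with $\sigma_ja_{ij}>0$ for all $j$, in such a way that

$$\sum_ja_{ij}\,\varphi(c_j,v_j)=\lambda_{c_i,v_i}(\varphi)\qquad(\varphi\in X). \tag{3.3}$$

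The zero row satisfies (3.3) too. Taking $\varphi=1$ confirms that $c=A\mathbf 1$.

### 3.3 The explicit stages.

An *extension* of the core is obtained by appending finitely many upwind stages. Each new stage $i$ carries a pair $(c_i,v_i)$ and satisfies (3.3). It has $\sigma_ja_{ij}>0$ for all $j<i$, and it is not used by itself or by earlier stages.

In any extension we attach to each stage $i$, core stages included, the point

$$\mathbf x_i=(c_i,v_i,z_{1,i},\dots,z_{N,i}),\qquad z_{\alpha,i}=\sum_ja_{ij}\,\mu_\alpha(\mathbf x_j).$$

This is a recursion in $\alpha$. Appending stages does not change the existing points.

Call a point of $\mathbb R^{t+2}$ *reachable* if every extension can be extended further so as to contain an upwind stage whose point begins with these $t+2$ coordinates. Finitely many reachable points can then be realized in one extension. Let $\Lambda_t$ consist of the evaluations on $Y_t$ at reachable points and the negative evaluations at the $m$ downwind stages. Finally, put

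$$I_T(\varphi)=\int_0^T\varphi(x,0,\dots,0)\,dx .$$

**Lemma 3.1.** *For $0\le t\le N$ the following statements hold.*

$(\mathrm a_t)$ *If $T_0\xi^{-t}\le T\le T^*$, then $(T,w,z_1,\dots,z_t)$ is reachable for all $(w,z_1,\dots,z_t)$ sufficiently near $0$.*

$(\mathrm b_t)$ *If $T_0\xi^{-t-1}\le T\le T^*$, then $I_T$ is interior for $\Lambda_t$.*

*Proof.* 1. Statement $(\mathrm a_0)$ follows from (I3), because $\lambda_{T,w}$ is interior for the signed evaluations at the core stages when $(T,w)\in Q'$.

2. We show that $(\mathrm a_t)$ implies $(\mathrm b_t)$. Suppose all members of $\Lambda_t$ are nonnegative on $\varphi\in Y_t$, and $I_T(\varphi)\le0$. By (I1), we must prove that $\varphi=0$.

By (3.1), the monomials $v^3$, $v^2z_\alpha$ and $z_\alpha z_\beta$ have weight greater than $6m+5$. Hence

$$\varphi=f(x)+v\,g(x)+v^2h(x)+\sum_{\alpha\le t}z_\alpha\big(g_\alpha(x)+v\,h_\alpha(x)\big).$$

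All coefficient polynomials lie in $P_{p-1}$, and the weight restriction gives $h\in P_{2m-1}$.

At each of the $p$ points $x=T\xi_k$, statement $(\mathrm a_t)$ shows that $\varphi\ge0$ for all small $(v,z)$. So $f\ge0$ at these points. The Gauss rule and $I_T(\varphi)\le0$ then force $f=0$ there. The origin in $(v,z)$ is thus a local minimum, so $g$ and all $g_\alpha$ vanish at these points. The remaining quadratic form is nonnegative and has no terms $z_\alpha^2$, so all $h_\alpha$ vanish there too. It follows that $\varphi=v^2h(x)$.

Evaluation at the core stages now gives

$$h(1)\ge0,\quad h(2)\le0,\quad h(3)\ge0,\quad\dots,\quad h(2m+1)\ge0 .$$

The difference of order $2m$ of these values is zero, and none of its terms is negative. So all the values vanish, and $h=0$.

3. We show that $(\mathrm b_t)$ implies $(\mathrm a_{t+1})$ for $t<N$. Given $(w,z_1,\dots,z_{t+1})$, define $\lambda$ on $Y_t$ by

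- $\lambda=\lambda_{T,w}$ on $X$;
- $\lambda(\mu_\alpha)=z_\alpha$ for $\alpha\le t+1$;
- $\lambda=0$ on all other monomials.

For zero data, $\lambda=I_T$. For small data, $\lambda$ is therefore interior for a finite part of $\Lambda_t$. Starting from any extension, realize the reachable points that occur in this part. By (I3), there are then coefficients with $\sigma_ja_j>0$ for all stages present, such that $\lambda(\varphi)=\sum_ja_j\varphi(\mathbf x_j)$ on $Y_t$. The stage with row $(a_j)$ and pair $(T,w)$ satisfies (3.3) and has the required coordinates. ∎

### 3.4 Proof of Theorem 1.1(b).

By $(\mathrm b_N)$, (I2) and (I3), there are an extension and weights with $\sigma_jb_j>0$ for all $j$, such that

$$\sum_jb_j\,\varphi(\mathbf x_j)=I_{T^*}(\varphi)\qquad(\varphi\in Y_N). \tag{3.4}$$

Let $K$ be the resulting matrix. The nonzero entries of row $i$ fill an initial segment $\{1,\dots,n_i\}$, and $l\le n_i$ implies $n_l\le n_i$. By Lemma 2.1, every positive multiple of $K$ is monotonicity-preserving.

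We claim that each $(u,f)\in G_k$, with $k\le p-1$, has the form

$$u_j=\varphi(\mathbf x_j),\qquad f(x)=\varphi(x,0,\dots,0)$$

for some $\varphi$ of weight at most $k$. This form is preserved by linear combinations and products. By (3.3) and the definition of $\mathbf x_i$, the operation $(u,f)\mapsto(Au,Jf)$ is represented on monomials of weight at most $p-2$ by

$$x^l\mapsto\frac{x^{l+1}}{l+1}+\rho(x^l)\,v,\qquad vx^l\mapsto0\quad(l<m),\qquad\mu_\alpha\mapsto z_\alpha .$$

By (3.2), this raises the weight by at most one, which proves the claim.

Now (3.4) gives $b^Tu=\int_0^{T^*}f$ on $G_{p-1}$. This space is spanned by pairs in which, for some $k$, the vector $u$ is homogeneous of degree $k$ in $A$ and $f$ is a multiple of $x^k$. Hence $K/T^*$ satisfies (2.2). It has order $6m+6$ and exactly $m$ downwind stages. ∎

## 4 Methods of high order with few stages.

We let $k+1$ abscissae nearly coincide. In the limit they form a quadrature rule with one multiple node, of the kind studied by Stroud & Stancu (1965). The sign conditions on $K$ then reduce to the positivity of a smaller matrix with prescribed row and column sums.

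### 4.1 Sufficient conditions for the order.

Put $J^*g(x)=\int_x^1g$, and consider the conditions

$$b^Tg(c)=\int_0^1g\qquad(g\in P_{p-1}), \tag{4.1.a}$$

$$\delta(f)=0\qquad(f\in P_{q-1}), \tag{4.1.b}$$

$$b^Tg(C)A=b^T(J^*g)(C)\qquad(g\in P_{q'-1}), \tag{4.1.c}$$

$$b^TC^{q'}\delta(x^q)=0. \tag{4.1.d}$$

The first alternative in the next lemma is the theorem of Butcher (1964) on simplifying assumptions.

**Lemma 4.1.** *Assume (4.1.a)–(4.1.c) and $p\le2q+2$. Then $K$ has order at least $p$ if $p=q+q'+1$, or if $p=q+q'+2$ and (4.1.d) holds.*

*Proof.* For $k\le2q+1$, every element of $G_k$ is a sum of a pair $(g(c),g)$, with $g\in P_k$, and multiples of pairs $(U\delta(x^j),0)$. Here $j\ge q$, and $U$ is a product of at most $k-j-1$ factors $A$ or $C$. This follows by induction over the rules defining $G_k$, since a product of two pairs of the second kind would require $k\ge2q+2$.

It remains to show that $b^TU\delta(x^j)=0$ when $U$ has at most $p-2-j\le q'$ factors. By (4.1.c), $b^TU=b^Tg(C)$ with $\deg g\le p-2-j$. If $\deg g<q'$, then (4.1.c) and (4.1.a) give

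$$b^Tg(C)\,\delta(x^j)=\int_0^1x^jJ^*g-\int_0^1g\,Jx^j=0 .$$

A term of degree $q'$ can occur only if $j=q$ and $p=q+q'+2$. It is then covered by (4.1.d). ∎

### 4.2 Reduction to a positive matrix.

In this section $m\ge0$ is a parameter. We treat five cases, in each of which $s=k+N$.

| Case | $s$ | $p$ | $k$ | $N$ | rule | $q$ | $q'$ |
|---|---|---|---|---|---|---|---|
| 1 | $3m+1$ | $4m+2$ | $2m$ | $m+1$ | Gauss | $k+1$ | $k$ |
| 2 | $3m+2$ | $4m+3$ | $2m$ | $m+2$ | Gauss | $k+1$ | $k+1$ |
| 3 | $3m+3$ | $4m+4$ | $2m+1$ | $m+2$ | Radau, $x_N=1$ | $k+1$ | $k$ |
| 4 | $3m+2$ | $4m+4$ | $2m$ | $m+2$ | Gauss | $k+1$ | $k+1$ |
| 5 | $3m+3$ | $4m+5$ | $2m$ | $m+3$ | Radau, $x_1=0$ | $k+2$ | $k+1$ |

Theorem 1.2 follows once Cases 1–3 are realized for all $m$, and Cases 4 and 5 for all large $m$.

Consider the $N$-point rule named in the table, with nodes $x_1<\dots<x_N$, for the weight function

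$$W_\varepsilon(x)=\text{const}\cdot\prod_{j=1}^k(d+j\varepsilon-x)\qquad\text{on }[0,1],$$

normalized to have integral one. In Case 3 we take $d=1$. In the other cases $k$ is even, and we let $d$ range over $[0,1]$.

For $\varepsilon=0$ the weight function is nonnegative. The rule then exists and has positive weights, and its free nodes are simple and lie in $(0,1)$. Its node polynomial is determined by a nonsingular linear system in the moments. By compactness, the rule therefore exists for all small $\varepsilon\ge0$, uniformly in $d$, and its free nodes lie in $(0,1)$ and depend continuously on $(\varepsilon,d)$. In every case it is exact on $P_{p-k-1}$.

We choose $d=d(\varepsilon)$ such that $x_N=d$. This is automatic in Case 3, and possible by the intermediate value theorem in the other cases. We let $\varepsilon\to0$ along a sequence for which $d(\varepsilon)$ converges.

From now on $d$, $W=\text{const}\cdot(d-x)^k$, the nodes $x_1<\dots<x_N=d$ and the quadrature weights $\beta_i>0$ refer to the limit. Note that $\sum\beta_i=1$. Put $\nu=q-k\in\{1,2\}$, and consider the following equations for an $N\times N$ matrix $(z_{ij})$:

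$$\sum_jz_{ij}x_j^l=\beta_i\int_0^{x_i}y^lW(y)\,dy\qquad(0\le l<\nu), \tag{4.2.a}$$

$$\sum_iz_{ij}=\beta_j\int_{x_j}^1W\qquad(\text{Cases 2, 4, 5 only}), \tag{4.2.b}$$

$$\sum_{i,j}z_{ij}\,x_ix_j^\nu=\iint_{0<y<x<1}xy^\nu\,W(x)W(y)\,dy\,dx\qquad(\text{Cases 4, 5 only}). \tag{4.2.c}$$

We call $(z_{ij})$ *admissible* if all its entries are positive, except that in Case 5 its first row is zero.

**Lemma 4.2.** *If (4.2) has an admissible solution, then there is a monotonicity-preserving $s$-stage method of order at least $p$.*

*Proof.* 1. Put $\Pi_\varepsilon=W_\varepsilon\prod_i(x-x_i(\varepsilon))$, and let $B_\varepsilon(g)$ be the integral over $[0,1]$ of the remainder of $g$ modulo $\Pi_\varepsilon$. The exactness of the $N$-point rule gives

$$B_\varepsilon(g)=\int_0^1g\quad(g\in P_{p-1}),\qquad B_0(Wg)=\sum_i\beta_i\,g(x_i)\quad(\text{all polynomials }g). \tag{4.3}$$

We look for bilinear forms $M_\varepsilon$ on $P_{s-1}\times P_{s-1}$ such that

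$$M_\varepsilon(g,f)=B_\varepsilon(g\,Jf)\qquad\text{if }f\in P_{q-1}, \tag{4.4.a}$$

$$M_\varepsilon(g,f)=B_\varepsilon(f\,J^*g)\qquad\text{if }g\in P_{q'-1}, \tag{4.4.b}$$

$$M_\varepsilon(x^{q'},x^q)=\int_0^1x^{q'}Jx^q\qquad(\text{Cases 4, 5 only}). \tag{4.4.c}$$

By (4.3), the first two prescriptions agree where both apply.

2. First let $\varepsilon=0$. We have $P_{s-1}=P_{k-1}\oplus WP_{N-1}$ and $q,q'\ge k$. Define $M_0(g,f)$ by (4.4.a) when $f\in P_{k-1}$, and by (4.4.b) when $g\in P_{k-1}$. Complete the definition by

$$M_0(W\ell_i,W\ell_j)=z_{ij},$$

where the $\ell_i$ are the Lagrange polynomials for $x_1,\dots,x_N$.

By (4.3), the remaining instances of (4.4.a) and (4.4.b) are exactly (4.2.a) and (4.2.b). Consequently $M_0(g,f)-\int_0^1g\,Jf$ vanishes, in Cases 4 and 5, on $P_{q'}\times P_{q-1}$ and on $P_{q'-1}\times P_q$. So (4.4.c) may be tested with $g=xW$ and $f=x^\nu W$, and it then becomes (4.2.c). Thus $M_0$ satisfies (4.4).

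3. Represent bilinear forms by their matrices in the monomial bases. In Case 5, however, replace $x^{s-1}$ by $\Pi_\varepsilon/x$ in the first argument. The conditions (4.4) prescribe certain entries, and these converge as $\varepsilon\to0$. Give the other entries the values they have for $M_0$. This defines solutions $M_\varepsilon$ of (4.4) with $M_\varepsilon\to M_0$.

In Case 5 we have $M_\varepsilon(\Pi_\varepsilon/x,\cdot)=0$. Indeed, the prescribed entries of this row vanish because $x$ divides $Jf$. The others vanish because $\Pi_0/x$ is a multiple of $W\ell_1$, and $z_{1j}=0$ for all $j$.

4. For $\varepsilon>0$, the polynomial $\Pi_\varepsilon$ has $s$ distinct real zeros $c_j$. Let $L_j$ be their Lagrange polynomials. Each $c_j$ tends to some node $x_{j'}$, and

$$\Pi_\varepsilon/(x-c_j)\to\Pi_0/(x-x_{j'}).$$

The left side is a nonzero multiple of $L_j$, and the right side is a nonzero multiple of $W\ell_{j'}$. So there are nonzero real numbers $\theta_j=\theta_j(\varepsilon)$ with $\theta_jL_j\to W\ell_{j'}$. It follows that

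$$\theta_jB_\varepsilon(L_j)\to\beta_{j'},\qquad\theta_i\theta_jM_\varepsilon(L_i,L_j)\to z_{i'j'} .$$

For small $\varepsilon>0$, put

$$b_j=B_\varepsilon(L_j),\qquad a_{ij}=M_\varepsilon(L_i,L_j)/b_i,\qquad\sigma_j=\operatorname{sign}\theta_j .$$

Then all $\sigma_jb_j$ and $\sigma_ja_{ij}$ are positive, apart from one zero row in Case 5. By Lemma 2.1, the method is monotonicity-preserving. Relations (4.3) and (4.4) give $c=A\mathbf 1$ and (4.1.a)–(4.1.c), and also (4.1.d) in Cases 4 and 5. Lemma 4.1 now gives the order. ∎

Put $\Omega=JW$. In Cases 1 and 3, an admissible solution of (4.2) is

$$z_{ij}=\beta_i\,\Omega(x_i)\,\beta_j .$$

In Case 2, exactness gives $\sum_i\beta_i\Omega(x_i)=\int_0^1\Omega W=\frac12$. An admissible solution is therefore

$$z_{ij}=2\,\beta_i\,\Omega(x_i)\,\beta_j\,\big(1-\Omega(x_j)\big).$$

This proves Theorem 1.2(a), and Theorem 1.2(b) for $s\equiv1\pmod3$.

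### 4.3 Completion of the proof of Theorem 1.2.

**Lemma 4.3.** *In Cases 4 and 5, the equations (4.2) have an admissible solution for all sufficiently large $m$.*

*Proof.* The continuous analogue of (4.2) is solved by the density $W(x)W(y)$ on $y<x$. We discretize most of this density, and then show that the remainder can be distributed with positive entries. Below, $\alpha_0,\dots,\alpha_4$ are positive constants independent of $m$.

*1. Rescaling.* All nodes are at most $d$, so exactness gives

$$\int_0^1(d-x)^{2m+1}x^{2m}\,dx\ge0 .$$

The part of this integral over $[0,d]$ is at most $4^{-2m}$. If $d\le2/3$, then $x(x-d)>0.26$ on $[0.95,1]$, and for large $m$ the integral would be negative. Hence $2/3<d<1$ for large $m$.

Put $L=(2m+1)/d$, $t=Lx$ and $t_i=Lx_i$, so that $t_N=2m+1$. The normalized weight function becomes

$$w(t)=w(0)\Big(1-\frac t{2m+1}\Big)^{2m}\quad(0\le t\le L),\qquad w(0)=\frac1{1+(1/d-1)^{2m+1}} .$$

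We extend it by zero for $t>L$. The equations (4.2) keep their form, with $t_i$, $w$, $[0,L]$ in place of $x_i$, $W$, $[0,1]$.

We have $w\le1$ everywhere and $w\ge1/6$ on $[0,1]$. Also, $\int_0^\infty t^l|w-e^{-t}|\,dt\to0$ for each $l$ as $m\to\infty$. Let $\beta$ be the measure with mass $\beta_i$ at $t_i$. It has the same moments as $w$ up to order $2m+3$, and the exponential distribution is determined by its moments. Hence

$$\sum_i\beta_i\,g(t_i)\to\int_0^\infty g(t)e^{-t}\,dt \tag{4.5}$$

for every continuous $g$ of polynomial growth.

*2. An estimate near zero.* We claim that in Case 5

$$\beta([0,\theta])\ge\alpha_0\theta\qquad(0<\theta\le1). \tag{4.6}$$

For an integer $n\ge1$, put $u=L/n^2$ and

$$g(t)=\Big(\frac{\sin n\phi}{n\sin\phi}\Big)^6,\qquad t=L\sin^2\phi .$$

This is a polynomial in $t$ of degree $3n-3$. It satisfies $0\le g\le\min(1,(u/t)^3)$ on $[0,L]$, and $g\ge(2/\pi)^6$ on $[0,u]$. Put $\alpha_1=(2/\pi)^6/6$. If $u\le1$ and $3n-2\le2m+4$, exactness gives

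$$\beta([0,\theta])\ge\sum_i\beta_i\Big(1-\frac{t_i}\theta\Big)g(t_i)=\int_0^L\Big(1-\frac t\theta\Big)g\,w\,dt\ge\alpha_1u-\frac{3u^2}{2\theta}.$$

Take the least $n$ with $u\le\alpha_1\theta/3$. Then $u\ge\alpha_1\theta/12$, and the right side is at least $\alpha_1^2\theta/24$. Since $L=O(m)$, the restriction on $n$ is met whenever $\theta\ge\alpha_2/m$, for a suitable $\alpha_2$.

For smaller $\theta$ we use the mass at $t_1=0$. Exactness gives $\beta_1=\int\ell_1^2w=w(0)\int_0^LP^2$, where $P$ has degree $2m+2$ and $P(0)=1$. Expansion in Legendre polynomials shows that $\int_0^LP^2\ge L/(2m+3)^2$. So $m\beta_1$ is bounded away from zero, and (4.6) follows.

*3. Splitting off the main part.* Let $\Delta=\{(t,y):0<y<t\}$. Choose continuous functions $u_1$ and $u_2$, supported in $[3,4]$ and $[1,2]$ respectively, with

$$\int u_1e^{-t}=0,\quad\int t\,u_1e^{-t}=1,\quad\int y^lu_2e^{-y}=0\ \ (l<\nu),\quad\int y^\nu u_2e^{-y}=1 .$$

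Fix $\eta>0$ with $\eta|u_1(t)u_2(y)|\le1/2$ everywhere. Next choose a continuous $h$ with compact support in $\Delta$, such that $0\le h<1$, such that $h\ge1/2$ on $[3,4]\times[1,2]$, and such that

$$\eta':=\frac12\iint_\Delta(t^2+y^{2\nu})(1-h)\,e^{-t-y}<\eta .$$

These choices do not depend on $m$.

Let $H$ be either of the nonnegative functions $h(t,y)\pm\eta\,u_1(t)u_2(y)$, and write

$$z_{ij}=\beta_i\beta_jH(t_i,t_j)+z'_{ij}.$$

Then (4.2.a) and (4.2.b) become

$$\sum_jz'_{ij}t_j^l=\beta_iR_l(t_i)\quad(l<\nu),\qquad\sum_iz'_{ij}=\beta_jS(t_j), \tag{4.7}$$

where

$$R_l(t)=\int_0^ty^lw-\sum_j\beta_jt_j^lH(t,t_j),\qquad S(y)=\int_y^\infty w-\sum_i\beta_iH(t_i,y).$$

By Step 1 and the uniform continuity of $H$, we have, uniformly on $[0,\infty)$,

$$R_l(t)\to\int_0^ty^l\big(1-h(t,y)\big)e^{-y}\,dy,\qquad S(y)\to\int_y^\infty\big(1-h(t,y)\big)e^{-t}\,dt. \tag{4.8}$$

The sums in $R_l$ and $S$ vanish outside a fixed compact subinterval of $(0,\infty)$. On that interval the limits in (4.8) are positive. For large $m$, therefore,

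$$\pi_i:=\beta_iR_0(t_i)>0\quad(\text{if }t_i>0),\qquad\gamma_j:=\beta_jS(t_j)>0 .$$

Exactness on $P_{2m+2}$ and Fubini's theorem give

$$\sum_i\beta_iR_l(t_i)=\sum_j\gamma_jt_j^l\qquad(l<\nu). \tag{4.9}$$

In Case 4, an admissible solution of (4.7) is thus $z'_{ij}=\pi_i\gamma_j/\sum_l\gamma_l$. Steps 4 and 5 provide one in Case 5. In these two steps, $i$ runs over $2,\dots,N$.

*4. A convexity inequality.* Put $\bar t_i=R_1(t_i)/R_0(t_i)$. For large $m$,

$$\alpha_3\min(t_i,1)\le\bar t_i\le\alpha_4<t_N. \tag{4.10}$$

On the compact interval just mentioned, this follows from (4.8). Elsewhere $\bar t_i$ is the mean of $w$ on $[0,t_i]$, and it follows from the properties of $w$ in Step 1.

We claim that, for large $m$,

$$\sum_i\pi_i(\theta-\bar t_i)_+<\sum_j\gamma_j(\theta-t_j)_+\qquad(0<\theta<t_N). \tag{4.11}$$

First let $\theta$ be small. By (4.10) and $R_0(t)\le t$, the left side is at most $\theta^2\beta([0,\theta/\alpha_3])/\alpha_3$. Since $S\ge1/2$ near zero, the terms with $t_j\le\theta/2$ and (4.6) show that the right side is at least $\alpha_0\theta^2/8$. By (4.5), there is thus a fixed $\theta_0>0$ such that (4.11) holds on $(0,\theta_0]$ for large $m$.

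On $[\theta_0,\alpha_4]$, the two sides of (4.11) are uniformly Lipschitz in $\theta$. By (4.5) and (4.8), they converge uniformly to

$$\int_0^\infty\Big(\int_0^t(\theta-y)(1-h)e^{-y}dy\Big)_+e^{-t}\,dt\qquad\text{and}\qquad\iint_\Delta(\theta-y)_+(1-h)\,e^{-t-y}.$$

The first limit is strictly smaller, because $h<1$ and $\theta-y$ changes sign on $(0,t)$ whenever $t>\theta$.

Finally, let $\alpha_4\le\theta<t_N$. By (4.9), the left side of (4.11) equals $\sum_j\gamma_j(\theta-t_j)$. This is smaller than the right side, since $\gamma_N>0$. So (4.11) holds.

*5. Solving (4.7) in Case 5.* The following argument is a strict, finite version of the convex-order criterion for martingale couplings; cf. Strassen (1965). Suppose numbers $\chi_j$ and affine functions $\psi_i$ satisfy $\psi_i(t_j)\le\chi_j$ for all $i,j$, and put

$$V=\sum_j\gamma_j\chi_j-\sum_i\pi_i\psi_i(\bar t_i).$$

By Stiemke's theorem of the alternative, (4.7) has an admissible solution provided that always $V\ge0$, with $V=0$ only if $\psi_i(t_j)=\chi_j$ for all $i,j$.

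Let $\chi$ be the greatest convex function on $[0,t_N]$ with $\chi(t_j)\le\chi_j$ for all $j$. Then $\psi_i\le\chi$. Moreover, $\chi$ is an affine function plus a nonnegative combination of the functions $(t_j-t)_+$ with $1<j<N$. By (4.9) and (4.11),

$$V\ge\sum_j\gamma_j\chi(t_j)-\sum_i\pi_i\chi(\bar t_i)\ge0 .$$

If $V=0$, then $\chi$ is affine, $\chi(t_j)=\chi_j$ for all $j$, and each $\psi_i$ touches $\chi$ at the interior point $\bar t_i$. Hence $\psi_i=\chi$, as required.

*6. The last equation.* In both cases we now have, for large $m$, two admissible solutions $z^\pm$ of (4.2.a) and (4.2.b), one for each choice of $H$. The right side of (4.2.c) tends to $\Gamma=\iint_\Delta ty^\nu e^{-t-y}$. On the left side,

$$\sum_{i,j}\beta_i\beta_jH(t_i,t_j)\,t_it_j^\nu\ \to\ \Gamma\pm\eta-\iint_\Delta ty^\nu(1-h)\,e^{-t-y},$$

and the last integral lies in $[0,\eta']$. Furthermore,

$$0\le\sum_{i,j}z'_{ij}\,t_it_j^\nu\le\frac12\Big(\sum_i\pi_it_i^2+\sum_j\gamma_jt_j^{2\nu}\Big)\to\eta' .$$

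Since $\eta'<\eta$, for large $m$ the left side of (4.2.c) exceeds the right side for $z^+$, and falls below it for $z^-$. A convex combination of $z^+$ and $z^-$ is therefore an admissible solution of all of (4.2). ∎

Lemmas 4.2 and 4.3 complete the proof of Theorem 1.2(b).

## 5 Open questions and final remarks.

The upper bound in Theorem 1.2 is not attained for every $s$. The only two-stage method of order four is the Gauss method, which has $a_{12}=\frac14-\frac{\sqrt3}6<0<b_2$. It has no sign indicators, so $p^*(2)=3$. Theorem 1.2(b) shows that there are only finitely many such exceptions, but the proof of Lemma 4.3 gives no explicit threshold. Is $p^*(s)=\lfloor4(s+1)/3\rfloor$ for all $s\ge4$?

For explicit and diagonally implicit methods, the bounds $2m+4$ and $2m+6$ reduce to the known barriers when $m=0$. We do not know the highest order in these classes for general $m$.

Finally, our theorems decide when a positive coefficient $R(|K|)$ is possible, and say nothing about its size. The methods of Section 3 have many upwind stages, and those of Section 4 may have large coefficients, so we do not propose them for computation as they stand. They do identify classes in which General Procedure III of Ferracina & Spijker (2005) has a positive optimum to find. The four-stage methods of order six are a natural first case.
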